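# Counting the Swaps of Local Search for the Maximum Entropy Sampling Problem: Worst-Case and Smoothed Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum entropy sampling problem (MESP) asks for an $s\times s$ principal submatrix of largest determinant in an $n\times n$ covariance matrix. Li and Xie recommend swap local search for large instances, and they make it polynomial by accepting only swaps that gain a factor above $1+\theta$. We determine what this threshold costs and whether sampling noise can replace it. First, we construct matrices of condition number at most 2 on which their greedy-initialized algorithm makes $\Omega(s\theta^{-1}/\log^4(1/\theta))$ swaps under every pivot rule. This is tight up to logarithmic factors. Our main result concerns $\theta=0$ and sample covariance matrices. For $\log^7 n\le s\le n/2$, polynomial condition number and a large enough polynomial sample size, the smoothed number of swaps from the worst starting set is $\exp\big(\Theta((s\log(n/s))^{1/3})\big)$. In particular, it is $2^{\Theta(n^{1/3})}$ when $s=n/2$. The lower and upper bounds both hold for every pivot rule.

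**Key words:** Maximum Entropy Sampling Problem; Local Search Algorithm; Smoothed Analysis; Sample Covariance Matrix; Lower Bound.

## 1. Introduction

Given a covariance matrix $C\in\mathbb R^{n\times n}$ and a budget $s$, the maximum entropy sampling problem (Shewry and Wynn 1987) is

$$\text{(MESP)}\qquad \max\{\log\det C_{S,S}:\ S\subseteq[n],\ |S|=s\}.$$

It is NP-hard (Ko et al. 1995), and swap local search is a standard heuristic for it. A *swap* replaces one element of $S$ by an element outside $S$. Its *gain* is the ratio of the new determinant to the old one. A *$\theta$-run* is a sequence of swaps, each of gain above $1+\theta$, that continues until no such swap exists. A pivot rule selects one of the possible runs.

Li and Xie (2020) prove an approximation guarantee for the endpoints of $0$-runs (their Algorithm 4 and Theorem 7). They note that these runs might be exponentially long. Their implementation therefore starts from the greedy solution and uses $\theta>0$, with a running time bound proportional to $1/\theta$ (their Algorithm 5 and Corollary 2). They also study the case in which $C$ is estimated from data.

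This raises two questions. Can the factor $1/\theta$ be reduced? Is the threshold still needed when the input is the sample covariance matrix

$$\widehat C_N=\frac1N\sum_{t\in[N]} z_tz_t^\top,\qquad z_1,\dots,z_N\ \text{i.i.d.}\ \mathcal N(0,\Sigma),$$

all of whose entries are noisy? The second question belongs to smoothed analysis (Spielman and Teng 2004), with noise level about $N^{-1/2}$.

### 1.1. Relevant Literature

Three lines of work are related to ours.

**Exchange Algorithms for Determinants:** Bounding the number of swaps by a threshold is a classical device, used for example by Gu and Eisenstat (1996). Recent treatments include Damle et al. (2024), Osinsky and Kozyrev (2026), and Ipsen and Saibaba (2026). The greedy determinant is within a factor $(s!)^2$ of optimal (Çivril and Magdon-Ismail 2009), so a $\theta$-run from it has at most $2\log(s!)/\log(1+\theta)$ swaps. Damle et al. report short runs on random matrices without a threshold. We know of no earlier smoothed bound for these algorithms.

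**Worst-Case Local Search:** Instances on which all runs are exponentially long are known for Max-Cut and valued constraint problems (Schäffer and Yannakakis 1991, Monien and Tscheuschner 2010, Kaznatcheev and Volgering 2026). Kaznatcheev et al. (2020) obtain long runs from non-Boolean variables arranged on a path, a layout we also use. Our counter is designed so that its length is nearly the reciprocal of its smallest improvement.

**Smoothed Local Search:** The flip algorithm for Max-Cut has quasi-polynomial smoothed complexity (Etscheid and Röglin 2017), which becomes polynomial on complete graphs (Angel et al. 2017). Swap search for graph bisection is quasi-polynomial when all weights are perturbed (Chen et al. 2023). These bounds cover all starting sets and pivot rules. Their proofs find many independent near-ties in a slow run, and our upper bound follows that plan.

The closest lower bound is due to Michel and Scott (2024), who exhibit 3-flip runs of length $2^{\Omega(\sqrt n)}$ on sparse graphs with random weights. We borrow their idea of tuning a counter by random subset sums (Lueker 1998) stored in variables that do not move. A suitable pivot rule avoids their long runs, and they leave dense instances open. Our tuning step extends the second-moment method for number partitioning and vector balancing (Karmarkar et al. 1986, Turner et al. 2020) to slightly nonlinear maps.

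### 1.2. Summary of Contributions

Let $H:=\log\binom ns$, so that $H=\Theta(s\log(n/s))$ for $s\le n/2$. Table 1 collects the bounds.

(i) We show that the factor $1/\theta$ is necessary up to powers of $\log(1/\theta)$, even from the greedy start (Theorem 1).

(ii) We construct a well-conditioned $\Sigma$ whose sample covariance matrix has, with probability at least $0.99$, a starting set from which *every* $0$-run has $\exp(\Omega(H^{1/3}))$ swaps (Theorem 2).

(iii) We prove a matching upper bound for every polynomially conditioned $\Sigma$, all starting sets and all pivot rules (Theorem 3).

**Table 1.** Number of swaps. The theorems give the parameter ranges.

| Setting | Lower bound, every pivot rule | Upper bound, every pivot rule |
|---|---|---|
| Worst case, greedy start, $\theta>0$ | $\Omega(s\theta^{-1}/\log^4(1/\theta))$ (Theorem 1) | $O(s\theta^{-1}\log s)$ (known) |
| Worst case, greedy start, $\theta=0$ | $2^{s-2}$ (Theorem 1) | $\binom ns$ (trivial) |
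| Sample covariance, worst start, $\theta=0$ | $\exp(\Omega(H^{1/3}))$ (Theorem 2) | $\exp(O(H^{1/3}))$ (Theorem 3) |

*Organization:* Section 2 builds the counter. Sections 3 and 4 give the smoothed lower and upper bounds, and Section 5 closes with open questions. The longer proofs are in Appendix A.

*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\triangle$ for symmetric difference. Logarithms are natural unless marked, and implied constants are absolute. For $C\succ0$ and $j\notin K$, the conditional variance is

$$v_C(j\mid K):=C_{jj}-C_{j,K}C_{K,K}^{-1}C_{K,j}=\min\{z^\top Cz:\ z_j=1,\ \operatorname{supp}(z)\subseteq K\cup\{j\}\}.$$

The swap from $K\cup\{i\}$ to $K\cup\{j\}$ has gain $v_C(j\mid K)/v_C(i\mid K)$.

## 2. A Counter and its Worst-Case Consequences

This section constructs matrices on which local search must count down from $2^k$. We will often use the following consequence of the variational formula above.

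**Observation 1.** *Every conditional variance lies in $[\lambda_{\min}(C),\lambda_{\max}(C)]$. If $(1-\epsilon)C\preceq C'\preceq(1+\epsilon)C$ with $0\le\epsilon<1$, then $(1-\epsilon)v_C\le v_{C'}\le(1+\epsilon)v_C$. Hence each gain changes by a factor of at most $(1+\epsilon)/(1-\epsilon)$.*

### 2.1. Construction of the Counter

Fix an integer $k\ge2$ and $0<\gamma\le1/(1000k)$, and put

$$w_i:=(k+i)2^i,\qquad P:=8w_k=16k2^k,\qquad \tau:=\gamma^2/P.$$

**Definition 1.** A *counter* has $7k+1$ variables in $k+1$ groups. Group $i\in[k]$ consists of the variables $(i,x)$ with $x\in\mathbb Z_7$. Group $k+1$ consists of $(k+1,0)$ alone. The symmetric cost $c(u,u')$ is defined as follows.

(i) Two distinct variables in one group have cost $P$.

(ii) For $(i,x)$ and $(i+1,x')$, let $d\in\{0,\dots,6\}$ be the residue of $x-2x'$. The cost is $dw_i$ if $d\le2$, and $P$ otherwise.

(iii) All other costs are zero.

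Take $b$ disjoint counters, with zero costs between them, and define

$$A_{uu'}:=\sqrt{c(u,u')/P},\qquad G:=I+\gamma A,\qquad c(j,K):=\sum_{u\in K}c(j,u).$$

A set is *legal* if, in each counter, it contains exactly one variable $(i,x_i)$ from each group and all the *digits* $d_i:=(x_i-2x_{i+1})\bmod7$ lie in $\{0,1,2\}$. Every choice of digits determines one legal set. Let $S^\circ$ be the legal set with $d_k=2$ and $d_1=\dots=d_{k-1}=0$ in each counter.

**Lemma 1.** *(i) We have $\|G-I\|\le1/(50k)$, and for all $j\notin K$,*

$$|1-v_G(j\mid K)-\tau c(j,K)|\le \frac{\tau c(j,K)}{40k}.$$

*(ii) If $G'$ is symmetric, $\|G'-G\|\le\tau/4$ and $0\le\theta\le\tau$, then every $\theta$-run of $G'$ from $S^\circ$ has at least $b2^{k-1}$ swaps.*

*Proof.* See Appendix A.1. ∎

### 2.2. Lower Bound from the Greedy Start

The greedy algorithm repeatedly adds a variable of largest conditional variance until $s$ variables are chosen.

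**Theorem 1.** *Let $s\ge3$ and $n\ge7s$. In each of the following cases, there is a rational $C\succ0$ of condition number at most 2 on which every $\theta$-run from the greedy solution has*

*(i) at least $2^{s-2}$ swaps, if $\theta=0$;*

*(ii) $\Omega(s\theta^{-1}/\log^4(1/\theta))$ swaps, if $2^{-s}\le\theta\le10^{-9}$.*

*Proof.* Take $\gamma=1/(1000k)$, so that $\tau=\tau_k:=2^{-k}/(1.6\cdot10^7k^3)$. In case (i), let $k=s-1$. In case (ii), let $k$ be the largest integer with $\tau_k\ge\theta$. Then $2\le k<\log_2(1/\theta)\le s$, and $\tau_{k+1}<\theta$ gives $2^k=\Omega(\theta^{-1}k^{-3})$. In both cases put $b=\lfloor s/(k+1)\rfloor$.

Obtain $G'$ from $G$ by adding $\tau/8$ to the variances of the members of $S^\circ$ in groups $1,\dots,k$, and by rounding each nonzero off-diagonal entry symmetrically to a rational number within $\tau/160$. Each row has at most 20 such entries, so $\|G'-G\|\le\tau/4$. Complete $G'$ to an $n\times n$ matrix $C$ with independent padding variables. Of these, $s-b(k+1)$ have variance $1.1$ and the rest have variance $0.9$.

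All conditional variances in $G'$ lie in $[0.98,1.02]$. Hence greedy first takes the variables of variance $1.1$, and it never takes those of variance $0.9$. It next takes the $bk$ variables whose variance was raised, since these are mutually uncorrelated. From then on, the variables in groups $k+1$ have cost at most $P/4$ to the chosen set, and every other remaining counter variable has cost at least $P$. By Lemma 1(i) and Observation 1, greedy completes $S^\circ$.

No improving swap involves a padding variable. Lemma 1(ii) therefore gives at least $b2^{k-1}$ swaps, which proves both claims. ∎

Two comments on Theorem 1 are in order.

(i) Part (ii) matches the $O(s\theta^{-1}\log s)$ upper bound up to factors of $\log s$ and $\log(1/\theta)$. No pivot rule can replace $\theta^{-1}$ by $\theta^{-0.99}$ in Li and Xie's Corollary 2.

(ii) If $C=V^\top V$, then $\det C_{S,S}$ is the squared volume of the columns $V_S$. The theorem thus also applies to column exchange for locally maximal volume.

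## 3. Lower Bound for Sample Covariance Matrices

Sampling noise is far larger than $\tau$, so Lemma 1 does not apply directly to a sampled counter. In this section, we add gadgets that have many stable settings, and we show that conditioning on one of these settings recreates the counter.

Write $\Sigma=B^\top B$ with $B$ square. Then $\widehat C_N$ has the law of $B^\top WB$, where $W$ is the sample covariance matrix of $N$ standard Gaussian vectors. By Davidson and Szarek (2001, Theorem II.13), the singular values of an $N\times n$ standard Gaussian matrix, $N\ge n$, lie within $\sqrt n+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$. Hence, for $N\ge25n$, with probability at least $1-2e^{-n}$,

$$\big(1-2.5\sqrt{n/N}\big)^2I\preceq W\preceq\big(1+2.5\sqrt{n/N}\big)^2I. \tag{1}$$

Throughout this section, $n$ is sufficiently large, $\log^7n\le s\le n/2$, and $k$ is an integer with $\log^2n\le k\le H^{1/3}/256$. We use one counter $G$, with $\gamma=n^{-10}$, and set

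$$p:=7k+1,\qquad r:=\lfloor n/s\rfloor+1\ge3,\qquad m:=\lfloor s/(8p)\rfloor.$$

Since $p\le H^{1/3}/32$, $H\le2s\log r$ and $m\ge s/(16p)$, we have

$$p\le n^{1/3},\qquad m\log r\ge1000p^2,\qquad m/p=\Omega(\log^{5/3}n),\qquad \tau\ge2^{-k}n^{-21}\ge4^{-k}. \tag{2}$$

### 3.1. Latches

Put $\rho:=1/(16r)$ and $\lambda:=1+\rho^2/2$.

**Definition 2.** A *latch* has $2r$ variables $(t,1),(t,2)$, $t\in[r]$, each of variance $\lambda$. Two distinct variables have correlation $0$ if they share the label $t$, and correlation $\rho$ otherwise.

Take $pm$ independent latches, indexed by $(i,\ell)\in[p]\times[m]$. They use at most $3n/8$ variables. Add $s-2pm-(k+1)$ independent *high* variables of variance $\lambda$. Then add independent *low* variables of variance $0.9$ until there are $n-p$ variables, and call their covariance matrix $\Lambda$. A latch has eigenvalues $\lambda$, $\lambda(1-2\rho)$ and $\lambda(1+2(r-1)\rho)$, so the spectrum of $\Lambda$ lies in $[0.9,1.2]$. The last $p$ indices are reserved for the counter.

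For a *setting* $\xi\in[r]^{p\times m}$, let $K_\xi$ consist of the high variables and the two variables labeled $\xi_{i\ell}$ in each latch $(i,\ell)$. Then $|K_\xi|=s-(k+1)$ and $\Lambda_{K_\xi,K_\xi}=\lambda I$.

**Lemma 2.** *Suppose that $\|C-(\Lambda\oplus I_p)\|\le\rho^2/20$, and let $T$ be a set of $k+1$ counter variables. Then every swap from $K_\xi\cup T$ with gain above 1 exchanges two counter variables.*

*Proof.* First let $C=\Lambda\oplus I_p$. The departing variable has conditional variance $\lambda$ if it lies in $K_\xi$, and $1$ otherwise. An entering counter variable has conditional variance $1$, and an entering low variable has conditional variance $0.9$. An entering latch variable is correlated with two selected variables, at least one of which stays. Its conditional variance is therefore at most $\lambda(1-\rho^2)\le1/\lambda$.

Thus the gain is at most $1/\lambda$ unless both variables belong to the counter. For general $C$, apply Observation 1 with $\epsilon=\rho^2/18$, noting that $(1+\epsilon)/(1-\epsilon)<\lambda$. ∎

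### 3.2. Tuning the Conditional Covariance

Choose unit vectors $\omega_1,\dots,\omega_r\in\mathbb R^r$ with sum zero and pairwise inner products $-1/(r-1)$. The instance depends on a parameter vector $y$, which lists one matrix $Y_{i\ell}\in\mathbb R^{r\times p}$ for each latch.

Define $(n-p)\times p$ matrices $U_0$ and $U_1(y)$ as follows. At variable $(t,1)$ of latch $(i,\ell)$, their rows are $e_i^\top$ and $\omega_t^\top Y_{i\ell}$, respectively. All other rows are zero. With $\alpha:=n^{-3}$ and $\beta:=n^{-6}$, let

$$U:=\alpha U_0+\beta U_1(y),\qquad B(y):=\begin{pmatrix}\Lambda^{1/2}&\Lambda^{-1/2}U\\0&I_p\end{pmatrix},\qquad \Sigma(y):=B(y)^\top B(y).$$

We have $\|U_0\|\le\sqrt n$ and $\|U_1(y)\|_F\le2\|y\|$.

Now fix any symmetric $W$ with $\|W-I\|\le\delta:=6n^{-19/2}$, and let $C=B(y)^\top WB(y)$. Let $R_\xi(y)$ be the conditional covariance matrix, under $C$, of the counter variables given $K_\xi$. For every set $T$ of counter variables,

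$$\det C_{K_\xi\cup T,K_\xi\cup T}=\det C_{K_\xi,K_\xi}\cdot\det(R_\xi)_{T,T}. \tag{3}$$

Finally, let $X_\xi(y)$ be the $p\times p$ matrix whose $i$th row is $m^{-1/2}\sum_{\ell}\omega_{\xi_{i\ell}}^\top Y_{i\ell}$. The next lemma says that $R_\xi$ is nearly an affine function of $X_\xi$.

**Lemma 3.** *There are numbers $\nu=1+o(1)$ and $0<\sigma\le n^{-8}$, and maps $h_\xi$ from the parameter space to $\mathbb R^{p\times p}$, with the following properties.*

*(i) In the Frobenius norm, each $h_\xi$ is bounded by $O(n^{-1/3})$ and is $O(n^{-2})$-Lipschitz.*

*(ii) With $F_\xi:=X_\xi+h_\xi$, we have $R_\xi=\nu G-\frac\sigma2(F_\xi+F_\xi^\top)$ whenever $\|y\|\le n$.*

*Proof.* See Appendix A.2. ∎

The error $h_\xi$ can be much larger than $\tau$, so it must be canceled along with the linear term.

**Lemma 4.** *Let $y$ be standard Gaussian. With probability at least $0.998-o(1)$, uniformly in $W$, there is a setting $\xi$ for which all entries of $F_\xi(y)$ lie in $[-\tau/2,\tau/2]$.*

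*Proof.* See Appendix A.3. ∎

### 3.3. The Lower Bound

**Theorem 2.** *Let $n$ be sufficiently large, $\log^7n\le s\le n/2$ and $N\ge n^{20}$. Let $k$ be an integer with $\log^2n\le k\le H^{1/3}/256$. There is a matrix $\Sigma\succ0$ of condition number at most 2 such that, with probability at least $0.99$, the matrix $\widehat C_N$ has a starting set from which every $\theta$-run with $0\le\theta\le2^{-k}n^{-21}$ makes at least $2^{k-1}$ swaps.*

*Proof.* Draw $W$ and a standard Gaussian $y$ independently. By (1), $\|W-I\|\le\delta$ with probability $1-o(1)$. The dimension of $y$ is at most $n^{4/3}$, so $\|y\|\le n$ with probability $1-o(1)$. By Lemma 4 and Fubini's theorem, we can fix a $y$ with $\|y\|\le n$ such that, with probability at least $0.99$ over $W$, both $\|W-I\|\le\delta$ and the conclusion of Lemma 4 hold.

Take $\Sigma=\Sigma(y)$ and realize $\widehat C_N$ as $C=B(y)^\top WB(y)$. On the event above, both $\Sigma$ and $C$ are within $O(n^{-5/2})$ of $\Lambda\oplus I_p$. Hence $\Sigma$ has condition number at most 2, and Lemma 2 applies to $C$.

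Let $\xi$ be the setting from Lemma 4. Lemma 3 gives $\|R_\xi/\nu-G\|\le\sigma p\tau/(2\nu)\le\tau/4$. By Lemma 2 and (3), the $\theta$-runs of $C$ from $K_\xi\cup S^\circ$ correspond exactly to the $\theta$-runs of $R_\xi/\nu$ from $S^\circ$. Since $\theta\le\tau$ by (2), Lemma 1(ii) completes the proof. ∎

We add three remarks on Theorem 2.

(i) For $\theta=2^{-k}n^{-21}$, the bound is $\theta^{-1}/\mathrm{poly}(n)$. Thus sampling noise does not remove the factor $1/\theta$ in this range.

(ii) The starting set depends on the sample. This is the quantifier order of the upper bounds in Section 1.1, and the theorem rules out their analogue for MESP. It makes no claim about the greedy start.

(iii) With a quadratic objective, frozen variables change only the linear coefficients of the moving ones. With a determinant, they also change the pairwise interactions, and the construction relies on this.

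## 4. A Matching Upper Bound

Section 3 tunes about $k^2$ entries to about $k$ bits each, which requires $k^3=O(H)$. In this section, we show that every long run pays a comparable price. The independent near-ties in a run are identified by the following notion.

**Definition 3.** A sequence $S_0,\dots,S_\ell$ of $s$-subsets of $[n]$ is *triangular* if, for each $j\in[\ell]$, there are distinct $a,b\in[n]$ such that $S_j\cap\{a,b\}\ne S_i\cap\{a,b\}$ for all $i<j$.

Let $\mathcal G(x):=\{C:\ x^{-1}I\preceq C\preceq xI\}$.

**Lemma 5.** *Let $\kappa^{-1}I\preceq\Sigma\preceq I$, $N\ge25n$ and $0<\epsilon\le1/2$. For every fixed triangular sequence $S_0,\dots,S_\ell$, the matrix $C=\widehat C_N$ satisfies*

$$\mathbb P\left[C\in\mathcal G(4\kappa)\ \text{ and }\ \left|\frac{\det C_{S_j,S_j}}{\det C_{S_0,S_0}}-1\right|\le\epsilon\ \ \forall j\in[\ell]\right]\le\big(2\cdot10^6\kappa^5N^2\sqrt\epsilon\big)^\ell.$$

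*Proof.* See Appendix A.4. ∎

There are too many triangular sequences for a direct union bound. The next lemma shows that a small collection suffices. Call a family of $s$-sets *connected* if any two members are joined by a sequence of swaps that stays in the family.

**Lemma 6.** *Let $q$ be a power of two with $q^3\ge\log_2\binom ns$ and $q\ge\log_2^2(2n)$. There is a collection $\mathcal T$ of at most $2^{c_0q^3}$ triangular sequences $(S_0,\dots,S_{q^2})$, where $c_0$ is an absolute constant, such that every connected family of more than $2^{67q}$ sets contains all the sets of some sequence in $\mathcal T$.*

*Proof.* See Appendix A.5. ∎

Let $M_{\rm some}(C)$ be the largest number of swaps in any $0$-run of $C$. Let $M_{\rm all}(C)$ be the maximum, over starting sets, of the length of the shortest $0$-run from that set. For any pivot rule, the number of swaps from its worst starting set lies between these two quantities.

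**Theorem 3.** *If $1\le s<n$, $N\ge25n$, and $\Sigma\succ0$ has condition number at most $\kappa$, then*

$$\mathbb E\big[M_{\rm some}(\widehat C_N)\big]\le\kappa^{11}N^5\exp\big(O(H^{1/3}+\log^2n)\big).$$

*Proof.* Scaling does not affect runs, so assume $\kappa^{-1}I\preceq\Sigma\preceq I$. Take the smallest $q$ allowed in Lemma 6, and define $\epsilon$ by

$$2\cdot10^6\kappa^5N^2\sqrt\epsilon=2^{-(c_0+1)q}.$$

By (1), Lemma 5 and a union bound, the following holds except with probability $2e^{-n}+2^{-q^3}$: the matrix $\widehat C_N$ lies in $\mathcal G(4\kappa)$, and no sequence in $\mathcal T$ has all its determinants within a factor $1+\epsilon$ of one another.

Any $2^{67q}$ consecutive swaps of a run visit a connected family of $2^{67q}+1$ distinct sets. On the event above, Lemma 6 shows that their combined gain exceeds $1+\epsilon$. All objective values lie in an interval of length $2s\log(4\kappa)$, so

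$$M_{\rm some}(\widehat C_N)\le2^{67q}\left(1+\frac{2s\log(4\kappa)}{\log(1+\epsilon)}\right)\le\kappa^{11}N^52^{O(q)}.$$

The exceptional event contributes at most $\binom ns(2e^{-n}+2^{-q^3})\le3$ to the expectation. ∎

Combining Theorem 3 with Theorem 2 at $k=\lfloor H^{1/3}/256\rfloor$ gives the main result.

**Corollary 1.** *Fix $c\ge20$. Suppose that $\log^7n\le s\le n/2$, $n^{20}\le N\le n^c$ and $2\le\kappa\le n^c$. For sufficiently large $n$, the suprema of $\mathbb E[M_{\rm all}(\widehat C_N)]$ and $\mathbb E[M_{\rm some}(\widehat C_N)]$ over all $\Sigma\succ0$ of condition number at most $\kappa$ are both*

$$\exp\Big(\Theta\big((s\log(n/s))^{1/3}\big)\Big).$$

## 5. Conclusion

The dependence on $1/\theta$ in Li and Xie's local search is essentially optimal, whatever the pivot rule. Without the threshold and with $s=\lfloor n/7\rfloor$, sampling noise lowers the number of swaps from $2^{\Theta(n)}$ to $2^{\Theta(n^{1/3})}$. Two questions remain open. The first is whether Theorem 2 holds when $N$ is proportional to $n$; we have not optimized the exponent 20. The second is whether runs from the greedy start are polynomially bounded on sample covariance matrices. By Theorem 2, a proof of such a bound must use the initialization.

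## Appendix A. Proofs

### A.1. Proof of Lemma 1

**Part (i).** Each row of $A$ has at most 20 nonzero entries, all in $[0,1]$. Hence $\|\gamma A\|\le1/(50k)$, and $\|G_{K,K}^{-1}-I\|\le1/(40k)$ for every $K$. The claim follows from

$$1-v_G(j\mid K)=\gamma^2A_{j,K}G_{K,K}^{-1}A_{K,j},\qquad \gamma^2\|A_{K,j}\|^2=\tau c(j,K).$$

**Part (ii).** We proceed in three steps.

**Step 1. The swaps from a legal set.** Consider a swap from a legal set $K\cup\{u\}$ to $K\cup\{u'\}$. Let $\bar c$ be the larger of $c(u,K)$ and $c(u',K)$, and let $\Delta$ be their absolute difference. There are three cases.

(a) *The new set is not legal.* Then $u'$ shares a group with a member of $K$, or it creates a digit above 2. Hence $c(u',K)\ge P$, whereas $c(u,K)\le4w_k=P/2$. The cost rises, and $\Delta\ge\bar c/2$.

(b) *The new set is legal and the swap is in group 1.* Only $d_1$ changes, and $\Delta\ge w_1\ge\bar c/2$. The cost falls exactly when $d_1$ falls.

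(c) *The new set is legal and the swap is in group $i\ge2$.* If $x_i$ changes by $t$, then $(d_i,d_{i-1})$ changes by $(t,-2t)$ modulo 7. Both changes must be congruent to integers in $[-2,2]$, which forces $t=\pm1$. The swap is therefore a *borrow*, which lowers $d_i$ by one and raises $d_{i-1}$ from 0 to 2, or the reverse of a borrow. A borrow lowers the cost by $\Delta=w_i-2w_{i-1}=2^i$. In either direction, $\bar c\le2w_i\le4k2^i$.

In all cases, $\Delta\ge4$ and $\bar c\le4k\Delta$.

**Step 2. From costs to gains.** By Part (i), the variable with the smaller cost has the larger conditional variance under $G$. The difference is at least

$$\tau\Big(\Delta-\frac{2\bar c}{40k}\Big)\ge\frac45\tau\Delta\ge3\tau.$$

Both variances are at most 1. So the gain is at least $1+3\tau$ when the cost falls, and at most $1/(1+3\tau)$ when it rises.

Since $G\succeq I/2$, Observation 1 applies to $G'$ with $\epsilon=\tau/2$. Moreover, $(1+3\tau)(1-\tau/2)/(1+\tau/2)>1+\tau$. Under $G'$, the swaps of gain above $1+\theta$ from a legal set are therefore exactly the borrows and the decreases of $d_1$. In particular, the run stays legal.

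**Step 3. Counting.** In each counter, the value $\sum_i2^{i-1}d_i$ starts at $2^k$. A borrow preserves it, and a decrease of $d_1$ lowers it by at most 2. While the value is positive, the lowest nonzero digit admits one of these two moves. Each counter thus makes at least $2^{k-1}$ swaps. ∎

### A.2. Proof of Lemma 3

Let $B_\xi$ consist of the columns of $B(y)$ indexed by $K_\xi$; they do not depend on $y$. Let $B_*(y)$ consist of the last $p$ columns. Then $R_\xi=B_*^\top Q_\xi(W)B_*$, where the symmetric matrix $Q_\xi(W)$ is defined by

$$z^\top Q_\xi(W)z=\min_x\,(z+B_\xi x)^\top W(z+B_\xi x).$$

The matrix $Q_\xi(I)$ is an orthogonal projection, and $(1-\delta)Q_\xi(I)\preceq Q_\xi(W)\preceq(1+\delta)Q_\xi(I)$. Hence $E_\xi:=Q_\xi(W)-Q_\xi(I)$ has norm at most $\delta$ and does not depend on $y$.

Let $\Pi_\xi$ be the coordinate projection onto $K_\xi$, and put $\Psi_\xi:=\Lambda^{-1}-\lambda^{-1}\Pi_\xi$, so that $\|\Psi_\xi\|\le2$. Computing the Schur complement of $\Sigma(y)$ gives

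$$R_\xi=I+U^\top\Psi_\xi U+B_*^\top E_\xi B_*.$$

Three identities simplify the middle term.

(a) $U_0^\top\Psi_\xi U_0=\mu I$ for a scalar $\mu$ that is independent of $\xi$ and satisfies $|\mu|\le2n$. Indeed, distinct columns of $U_0$ are supported on distinct latches, and each latch is invariant under permutations of its labels.

(b) $U_0^\top\Lambda^{-1}U_1=0$. Within a latch, each column of $\Lambda^{-1}U_0$ takes the same value at all variables $(t,1)$, and $\sum_t\omega_t=0$.

(c) $U_0^\top\Pi_\xi U_1=\sqrt m\,X_\xi$, by the definition of $X_\xi$.

Set $\nu:=1+\alpha^2\mu$ and $\sigma:=2\alpha\beta\sqrt m/\lambda\in[n^{-9},n^{-8}]$. Then

$$R_\xi=\nu I-\tfrac\sigma2(X_\xi+X_\xi^\top)+\beta^2U_1^\top\Psi_\xi U_1+B_*^\top E_\xi B_*.$$

Thus Part (ii) holds if, for $\|y\|\le n$, we define

$$h_\xi(y):=\sigma^{-1}\big(\nu\gamma A-\beta^2U_1^\top\Psi_\xi U_1-B_*^\top E_\xi B_*\big).$$

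On this ball, $\|U_1\|_F\le2n$ and $\|B_*\|\le2$, and $B_*$ is $O(\beta)$-Lipschitz in the Frobenius norm. Therefore

$$\|h_\xi\|_F\le n^9\,O\big(\gamma\sqrt p+\beta^2n^2+\delta\sqrt p\big)=O(n^{-1/3}),$$

and the Lipschitz constant of $h_\xi$ is at most $n^9\,O(\beta^2n+\delta\beta)=O(n^{-2})$. Composing with the nearest-point projection onto the ball extends $h_\xi$ to all $y$ with the same bounds. ∎

### A.3. Proof of Lemma 4

We first need a small-ball estimate that is stable under Lipschitz perturbations.

**Lemma 7.** *Let $y$ be standard Gaussian, and let $L$ be a linear map into $\mathbb R^d$ with $V:=LL^\top\succeq a^2I$, where $a>0$. Let $h$ be an $a\zeta$-Lipschitz map into $\mathbb R^d$, where $\zeta<1$. For every Borel set $\Omega$,*

$$\mathbb P[Ly+h(y)\in\Omega]\le(1-\zeta)^{-d}(2\pi)^{-d/2}(\det V)^{-1/2}\operatorname{vol}(\Omega).$$

*If also $V=I$, and both $\Omega$ and the range of $h$ lie in the centered ball of radius $R$, then this probability is at least $(1+\zeta)^{-d}(2\pi)^{-d/2}e^{-2R^2}\operatorname{vol}(\Omega)$.*

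*Proof.* Condition on the component of $y$ in $\ker L$. The other component is an isometric image of the standard Gaussian vector $z=V^{-1/2}Ly$. Hence $Ly+h(y)=V^{1/2}\psi(z)$, where $\psi$ is the identity plus a $\zeta$-Lipschitz map.

By the contraction principle, $\psi$ is a bijection. It is $(1+\zeta)$-Lipschitz, and its inverse is $(1-\zeta)^{-1}$-Lipschitz. So the volume of $\psi^{-1}(V^{-1/2}\Omega)$ is between $(1+\zeta)^{-d}$ and $(1-\zeta)^{-d}$ times $(\det V)^{-1/2}\operatorname{vol}(\Omega)$. The density of $z$ is at most $(2\pi)^{-d/2}$. Under the extra assumptions, $\|z\|\le2R$ on this set, which gives the lower bound. ∎

Let $\mathcal E_\xi$ be the event that all entries of $F_\xi$ lie in $[-\tau/2,\tau/2]$. Let $Z$ count the settings for which it occurs, and put $\eta:=(\tau/\sqrt{2\pi})^p$.

**Step 1. First moment.** The entries of $X_\xi$ are independent standard Gaussians. Lemmas 3 and 7, with $d=p^2\le n^{2/3}$, give $\mathbb P[\mathcal E_\xi]\ge(1-o(1))\eta^p$.

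**Step 2. Pairs of settings.** For settings $\xi$ and $\xi'$, the $(i,j)$ entries of $X_\xi$ and $X_{\xi'}$ have correlation

$$\varrho_i=\frac1m\sum_{\ell\in[m]}\langle\omega_{\xi_{i\ell}},\omega_{\xi'_{i\ell}}\rangle,$$

and entries in different positions are independent. Let $D$ be the set of rows in which $\xi$ and $\xi'$ differ. For $i\in D$, we have $-1/2\le\varrho_i\le1-1/m$.

Apply Lemma 7 jointly to all rows of $F_\xi$ and the rows of $F_{\xi'}$ in $D$. Here $a=m^{-1/2}$, $\zeta=O(n^{-3/2})$ and $d\le2p^2$, so $\zeta d=o(1)$. Uniformly in $\xi$ and $\xi'$, we obtain

$$\mathbb P[\mathcal E_\xi\cap\mathcal E_{\xi'}]\le(1+o(1))\,\eta^{2p}\prod_{i\notin D}\eta^{-1}\prod_{i\in D}(1-\varrho_i^2)^{-p/2}.$$

Averaging over independent uniform settings, whose rows are independent, gives

$$\frac{\mathbb E[Z^2]}{(\mathbb E Z)^2}\le(1+o(1))\Big(r^{-m}\eta^{-1}+\mathbb E\big[(1-\varrho^2)^{-p/2};\ \varrho<1\big]\Big)^p. \tag{4}$$

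Here $\varrho$ is the average of $m$ independent centered variables in $[-1/2,1]$, each of variance $1/(r-1)$.

**Step 3. Bounding (4).** By (2), $\eta^{-1}\le e^{p^2}$ and $r^{-m}\le e^{-1000p^2}$. The first term is therefore $o(1/p)$.

When $\varrho^2\le1/p$, we have $(1-\varrho^2)^{-p/2}\le e^{p\varrho^2}\le1+2p\varrho^2$. Since $r-1\ge\log r$, this range contributes at most

$$1+\frac{2p}{m(r-1)}\le1+\frac1{500p}.$$

In the remaining range, $\varrho$ takes at most $m$ values $x$, each with $1/p<x^2\le1-1/m$. Convexity gives $-\log(1-x^2)\le2x^2\log m$, and Hoeffding's inequality gives $\mathbb P[\varrho=x]\le e^{-mx^2/2}$. By (2), this range contributes at most

$$m\exp\Big(-\frac{m/2-p\log m}{p}\Big)=m^2e^{-m/(2p)}=o(1/p).$$

The right side of (4) is thus at most $(1+o(1))e^{1/500}$. Hence $\mathbb P[Z>0]\ge(\mathbb EZ)^2/\mathbb E[Z^2]\ge0.998-o(1)$. ∎

### A.4. Proof of Lemma 5

For any $S\subseteq[n]$, write $D_S(C):=\det C_{S,S}/\det C_{S_0,S_0}$. A given pair with a given intersection pattern can serve only once in Definition 3, so $\ell\le2n^2$. Put

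$$\zeta:=\frac1{100\kappa^2N^2},\qquad t_0:=\frac{\zeta}{400\kappa^2},$$

$$\mathcal A_j:=\big\{C\in\mathcal G(8\kappa e^{-j\zeta}):\ |D_{S_i}(C)-1|\le\epsilon\ \ \forall i\le j\big\}.$$

Since $\ell\zeta<\log2$, the event in the lemma is contained in $\mathcal A_\ell$. Also $46\kappa/t_0\le2\cdot10^6\kappa^5N^2$. It therefore suffices to prove, for each $j\in[\ell]$, that

$$\mathbb P[\mathcal A_j]\le46\kappa\sqrt\epsilon\;t_0^{-1}\,\mathbb P[\mathcal A_{j-1}]. \tag{5}$$

**Step 1. A flow that preserves the earlier ratios.** Let $\{a,b\}$ be the pair for $S_j$ in Definition 3. If $S_j$ contains exactly one of the two indices, call it $a$. With $E:=e_ae_b^\top$, define

$$\phi_t(C):=\begin{cases}C+t(E+E^\top),&a,b\in S_j,\\ (I+tE)\,C\,(I+tE)^\top,&a\in S_j,\ b\notin S_j,\\ \big(C^{-1}+t(E+E^\top)\big)^{-1},&a,b\notin S_j.\end{cases}$$

In each case, $\phi_t\circ\phi_{t'}=\phi_{t+t'}$ wherever the maps are defined. We claim that $D_{S_i}(\phi_t(C))=D_{S_i}(C)$ for all $i<j$.

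In the first case, no earlier set contains both $a$ and $b$. In the second, $\phi_t$ adds a multiple of row and column $b$ to row and column $a$, and each earlier set either omits $a$ or contains $b$. In the third, Jacobi's identity $\det C_{S,S}=\det C\cdot\det(C^{-1})_{\bar S,\bar S}$, with $\bar S=[n]\setminus S$, reduces the claim to the first case.

The same descriptions show that $D_{S_j}(\phi_t(C))$ is a quadratic polynomial in $t$ with leading coefficient $\pm D_{S_j\triangle\{a,b\}}(C)$. Adding or removing one index multiplies or divides a principal minor by a conditional variance. So for $C\in\mathcal A_j$, the leading coefficient has absolute value at least $(8\kappa)^{-2}/2$.

**Step 2. The flow nearly preserves probability.** Let $C\in\mathcal G(8\kappa)$ and $|t|\le t_0$. In the first two cases, $\|\phi_t(C)-C\|\le24\kappa|t|$. In the third case, the same bound holds for the inverses. It follows that

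$$e^{-\zeta}C\preceq\phi_t(C)\preceq e^{\zeta}C. \tag{6}$$

Together with Step 1, this gives $\phi_t(\mathcal A_j)\subseteq\mathcal A_{j-1}$.

We use two standard formulas (Muirhead 1982, Chapters 2–3). The density of $\widehat C_N$ is proportional to

$$(\det C)^{(N-n-1)/2}\exp\big(-\tfrac N2\operatorname{tr}(\Sigma^{-1}C)\big),$$

and inversion of positive definite matrices has absolute Jacobian $(\det C)^{-(n+1)}$.

By (6) and $\operatorname{tr}(\Sigma^{-1}C)\le8\kappa^2n$, the flow changes the log-density by at most $9\kappa^2Nn\zeta\le0.09$. Its Jacobian is 1 in the first two cases. In the third, it is $(\det\phi_t(C)/\det C)^{n+1}\ge e^{-0.02}$. Hence $\mathbb P[\phi_t(\mathcal A_j)]\ge\mathbb P[\mathcal A_j]/2$.

**Step 3. Averaging along the flow.** Let $\Theta(C):=\{t\in[-t_0,t_0]:C\in\phi_t(\mathcal A_j)\}$. This set is empty unless $C\in\mathcal A_{j-1}$. By Step 2 and Fubini's theorem,

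$$t_0\,\mathbb P[\mathcal A_j]\le\int_{-t_0}^{t_0}\mathbb P[\phi_t(\mathcal A_j)]\,dt=\mathbb E\big[\operatorname{vol}\Theta(\widehat C_N)\big].$$

Suppose that $t_1\in\Theta(C)$, and let $C_1:=\phi_{-t_1}(C)\in\mathcal A_j$. Every $t\in\Theta(C)$ satisfies $|D_{S_j}(\phi_{t_1-t}(C_1))-1|\le\epsilon$. By Step 1, the expression inside the absolute value is a quadratic in $t$ whose leading coefficient has absolute value at least $1/(128\kappa^2)$. So $t$ lies within $\sqrt{128\kappa^2\epsilon}$ of one of its two complex roots. Thus $\operatorname{vol}\Theta(C)\le46\kappa\sqrt\epsilon$, which proves (5). ∎

### A.5. Proof of Lemma 6

Put $L:=\log_2(2n)$, so that $L^2\le q$. Let $\mathcal K$ be a connected family with $|\mathcal K|>2^{67q}$. We find a triangular sequence of more than $q^2$ members of $\mathcal K$ that can be described by $O(q^3)$ bits, with a decoder that knows only $n$, $s$ and $q$. The first $q^2+1$ terms of all such sequences then form $\mathcal T$. Note that a subset of $[n]$ with at most $x$ elements takes $O(xL)$ bits to describe.

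**Step 0. Bursts.** For each $S\in\mathcal K$, we fix members $S^0=S,S^1,\dots,S^q$ of $\mathcal K$ such that the sets

$$J_j(S):=\bigcup_{i\le j}(S^i\triangle S)$$

grow by one or two elements at each step. To choose $S^j$, observe that at most $4^q<|\mathcal K|$ sets $T$ satisfy $T\triangle S\subseteq J_{j-1}(S)$. By connectivity, some swap within $\mathcal K$ leaves this subfamily, and we let $S^j$ be its endpoint.

Call $S^0,\dots,S^j$ the *$j$-burst* of $S$. We have $|J_j(S)|\le2j$, and given $S$, the $j$-burst takes $O(jq)$ bits. Bursts have the following property.

> $(*)$ If $a\notin J_j(S)$ and every set of a triangular sequence disagrees with $S$ at $a$, then appending the $j$-burst of $S$ keeps the sequence triangular.

Indeed, for $S^i$ we use the pair $\{a,b\}$ with $b\in J_i(S)\setminus J_{i-1}(S)$, or with any $b\ne a$ if $i=0$. The index $a$ separates $S^i$ from the old sets, and $b$ separates it from $S^0,\dots,S^{i-1}$.

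Each of the next three steps either produces the desired sequence or restricts the structure of $\mathcal K$.

**Step 1. Reduction to $O(q^2)$ bits per set.** Begin a sequence with any $S_0\in\mathcal K$, which takes $O(q^3)$ bits. Let $V$ be the union of $T\triangle S_0$ over the sets $T$ in the current sequence.

Suppose that some $S\in\mathcal K$ has $|(S\triangle S_0)\setminus V|>2q$. By connectivity, we can choose one for which this number is $2q+1$ or $2q+2$. One of these indices lies outside $J_q(S)$, so $(*)$ lets us append the $q$-burst of $S$. This enlarges $V$ by at most $4q+2$ elements.

During the first $q$ rounds, $|V|\le6q^2$, so each round takes $|V|+O(qL)+O(q^2)=O(q^2)$ bits. If $q$ rounds succeed, we are done. Otherwise, every $S\in\mathcal K$ satisfies $|(S\triangle S_0)\setminus V|\le2q$. We record $S_0$ and $V$ using $O(q^3)$ bits. Each member of $\mathcal K$ then takes only $O(q^2)$ bits.

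**Step 2. Reduction to $O(qL)$ bits per set.** A *$j$-cut* of a family $\mathcal F\subseteq\mathcal K$ is a pair $(S,a)$ with $S\in\mathcal F$ and $a\notin J_j(S)$. Its *survivors* are the sets $T\in\mathcal F$ that disagree with $S$ at $a$ and satisfy $a\notin J_q(T)$.

Every set in the burst of a survivor disagrees with $S$ at $a$. Suppose that we make successive cuts, each in the survivors of the previous one, and record the $j$-burst of $S$ for each $j$-cut $(S,a)$. By $(*)$, these bursts form a triangular sequence when listed from the last cut to the first.

Starting from $\mathcal K$, make $q$-cuts in which at least a quarter of the current family survives. If $q$ such cuts succeed, we obtain $q(q+1)$ sets described by $O(q^3)$ bits, and we are done. Otherwise, we reach a family $\mathcal F$ with $|\mathcal F|\ge4^{-q}|\mathcal K|$ that has no such cut.

Let $Z\subseteq[n]$ be a coordinatewise majority of $\mathcal F$. At most $8q$ indices lie in $J_q(T)$ for more than a quarter of the sets $T\in\mathcal F$. Suppose that $S\in\mathcal F$ and that some $a\in S\triangle Z$ is neither one of these indices nor in $J_q(S)$. Then $(S,a)$ is a $q$-cut with surviving fraction at least $1/2-1/4$, which is impossible. Hence

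$$|S\triangle Z|\le10q\qquad\text{for all }S\in\mathcal F.$$

We record $Z$ using $O(q^2)$ bits, by giving one member of $\mathcal F$ and its difference from $Z$. Each member of $\mathcal F$ then takes only $O(qL)$ bits.

**Step 3. Shorter bursts.** Keep $Z$ fixed and start a new series of cuts from $\mathcal F$. We now allow any $j$-cut with $L\le j\le q$ whose surviving fraction is at least $1-j/(2q)$. This fraction is at least $2^{-j/q}$, and the burst takes $O(qL+jq)=O(jq)$ bits.

If the sum of the values $j$ reaches $q^2$, we stop with the desired sequence. Otherwise, we reach a family $\mathcal F'$ that has no allowed cut and satisfies

$$|\mathcal F'|\ge2^{-q}|\mathcal F|>2^{64q}.$$

We show that this cannot happen. For $T\in\mathcal F'$, the set $(T\triangle Z)\cup J_q(T)$ has at most $12q$ elements. Let $R_j$ consist of the indices that lie in this set for more than a fraction $j/(2q)$ of the $T\in\mathcal F'$. Then $|R_j|\le24q^2/j$.

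If $S\in\mathcal F'$ and some $a\in S\triangle Z$ lay outside $R_j\cup J_j(S)$, then $(S,a)$ would be an allowed $j$-cut. Therefore

$$|(S\triangle Z)\setminus R_j|\le2j\qquad\text{for all }S\in\mathcal F'\text{ and all integers }j\in[L,q]. \tag{7}$$

Apply (7) with $j_i:=q2^{-i}$ for $i=0,\dots,i^*$, where $L\le j_{i^*}<2L$. The sets $R_{j_i}$ increase with $i$, and $S\triangle Z$ is determined by three kinds of parts:

- a subset of $R_{j_0}$, which has at most $24q$ elements;
- for each $i<i^*$, at most $2q2^{-i}$ elements of $R_{j_{i+1}}\setminus R_{j_i}$, which has at most $48q2^i$ elements;
- at most $4L$ elements outside $R_{j_{i^*}}$.

Using $\sum_{t\le x}\binom{u}{t}\le(eu/x)^x$ for $1\le x\le u$, we obtain

$$\log_2|\mathcal F'|\le24q+\sum_{i\ge0}2q2^{-i}\log_2(24e\cdot4^i)+4L^2\le24q+36q+4q=64q.$$

This contradicts $|\mathcal F'|>2^{64q}$, so one of the three steps produces the sequence. ∎
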